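# THE STABILITY THRESHOLD OF PERFORMATIVE SUBMODULAR DECISION MAKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a selected set changes the distribution on which it is evaluated, we want a set that is still nearly optimal after it has been deployed. For monotone submodular utilities, existing guarantees for such *stable* sets either assume that retraining stops or lose an additive term of order $k\rho$, where $k$ is the budget and $\rho$ is the influence of one item. We determine when the dependence on $k$ can be removed. If feedback acts through a $d$-dimensional statistic of the deployed set, the threshold is the ratio

$$\alpha_d=1-\left(\frac d{d+1}\right)^{d+1}>1-\frac1e .$$

Under a cardinality constraint, some set is always $\alpha_d$-stable up to an error $4(d+1)^2\rho$, however strong the total feedback is. For every larger ratio, an error linear in $k$ is unavoidable. Under any matroid constraint, ratio $\alpha_d-\varepsilon$ is attainable with error $O(d\rho/\varepsilon^2)$, and the linear dependence on $d$ is optimal. For cardinality constraints we also give a retraining method that always terminates. It reaches ratio $1-1/e-\varepsilon$ with error $\widetilde O(d/\varepsilon^2)\rho$ in expected polynomial time for fixed $d$. It uses $k^{O(d)}$ deployments, and deterministic methods need $k^{\Omega(d)}$.

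## 1 INTRODUCTION

A catalog of recommendations changes the tastes of its audience, and an allocation of resources changes later demand. A selection that was good for yesterday's data may therefore be poor for the data it creates. Performative prediction addresses this with *stable* decisions, which are optimal for the distribution they induce (Perdomo et al., 2020). For continuous convex problems, stable decisions exist even under strong feedback, by a fixed-point theorem.

Anonymous (2027) carried this framework over to subset selection, with objective

$$F(S)=\mathbb E_{\xi\sim\mathcal D(S)}[f(S,\xi)],\qquad S\in\mathcal I,$$

where each $f(\cdot,\xi)$ is monotone and submodular. That work shows that exactly stable sets may not exist and adopts approximate stability as its solution concept. It proves that repeated greedy retraining returns an approximately stable set *if it stops*.

Two questions remain. First, when do approximately stable sets exist? Ignoring feedback gives an error of $2k\rho$. This is vacuous as soon as replacing the whole selection can change utilities by a constant fraction, even if each item has negligible influence. Second, can such sets be found when ordinary retraining cycles?

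We prove the following results.

- **A sharp existence threshold.** With $d$-dimensional feedback and a cardinality constraint, an error independent of the budget is possible exactly when $\alpha\le\alpha_d$. Thus the threshold is $3/4$ for scalar feedback and $19/27$ for planar feedback, and it decreases to $1-1/e$. Every ratio below $\alpha_d$ is also attainable for all matroids (Section 4). In particular, $1-1/e$ is the largest ratio that works in every fixed dimension, even with unlimited computation.
- **Retraining that always terminates.** We find a $(1-1/e-\varepsilon)$-stable set with budget-independent error, without knowing the distribution map or $\rho$ (Section 5).
- **A separation between stability and optimality.** For the performative optimum, a penalty of order $k\rho$ cannot be avoided with subexponentially many deployments, even when $d=1$. It can be avoided when deployment depletes the value of the deployed set (Section 6).

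## 2 RELATED WORK

**Performative stability under strong feedback.** In convex problems, computing a stable point is PPAD-hard just beyond the contraction regime (Anagnostides et al., 2026). Stable *mixtures* can be found for arbitrary distribution maps (Farina & Perdomo, 2026a;b). We seek one deterministic set, for which existence itself is in question.

**Pure equilibria of large games.** Lipschitz anonymous and aggregative games have approximate pure equilibria whose error is governed by the dimension of the aggregate (Daskalakis & Papadimitriou, 2007; Azrieli & Shmaya, 2013; Liu et al., 2020). We borrow their plan of finding a fixed point and rounding it. Their Shapley–Folkman-type rounding treats each player's best response separately. In our setting this corresponds to modular utilities, where no multiplicative loss occurs.

**Slowly changing submodular solutions.** Reconfiguration, consistency and chasing concern good solutions along a sequence (Ohsaka & Matsuoka, 2022; Dütting et al., 2025; Buchbinder et al., 2025). Closest to us, Balkanski et al. (2026) attain $3/4-\varepsilon$ with constant recourse on a known insertion stream and show that $3/4$ is tight. Their rows-and-columns obstruction is the one underlying our lower bound at $d=1$. Their transitions have deadlines and ours do not, so our theorem does not imply theirs. Our solutions must instead fit together over a parameter space of any dimension.

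**Table 1:** Stability guarantees with feedback dimension $d$ and sensitivity $\rho$.

| Result | Constraint | Ratio | Additive error | Type |
|---|---|---|---|---|
| Anonymous (2027) | cardinality | $1-1/e$ | stopping tolerance | only if retraining stops |
| Static greedy | cardinality | $1-1/e$ | $2k\rho$ | algorithm |
| Theorem 4.1(a) | cardinality | $\alpha_d$ | $4(d+1)^2\rho$ | existence |
| Theorem 4.1(b) | matroid | $\alpha_d-\varepsilon$ | $O(d/\varepsilon^2)\rho$ | existence |
| Theorem 5.1 | cardinality | $1-1/e-\varepsilon$ | $\widetilde O(d/\varepsilon^2)\rho$ | algorithm |

## 3 PRELIMINARIES

**Submodular utilities.** Let $V$ have $n$ elements, and let $\mathcal I$ be the independent sets of a matroid of rank $k\ge1$ on $V$. The cardinality constraint is $\mathcal I_k=\{S:|S|\le k\}$. A *utility* is a monotone submodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. We write $\Delta_i g(S)=g(S\cup\{i\})-g(S)$ and $\operatorname{opt}(g)=\max_{S\in\mathcal I}g(S)$.

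For $x\in[0,1]^V$, a sample $X\sim x$ contains each $i$ independently with probability $x_i$. The multilinear extension is $\bar g(x)=\mathbb E\,g(X)$. Let $P=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal I\}$.

**Fact 3.1** (Calinescu et al., 2011; Chekuri et al., 2010)**.** *For every $x\in P$ there is a random $S\in\mathcal I$ with $\mathbb E\mathbf 1_S=x$ and $\mathbb E\,g(S)\ge\bar g(x)$ for every submodular $g$. In particular, distinct coordinates of $\mathbf 1_S$ have nonpositive covariance.*

**Problem statement.** Following Anonymous (2027), the frozen objective of a deployment $T$ is
$$G(S;T)=\mathbb E_{\xi\sim\mathcal D(T)}f(S,\xi).$$
We assume that it is finite, so each $G(\cdot;T)$ is a utility. We have $F(S)=G(S;S)$ and write $\mathrm{OPT}=\max_{\mathcal I}F$. A set $S\in\mathcal I$ is *$(\alpha,\tau)$-stable* if
$$F(S)\ge\alpha\max_{A\in\mathcal I}G(A;S)-\tau .$$

**Definition 3.1** (Feedback dimension)**.** An instance has *dimension $d\ge1$ and sensitivity $\rho$* if there are a norm on $\mathbb R^d$ and a map $\phi:\mathcal I\to\mathbb R^d$ such that, for all $A,S,T\in\mathcal I$,
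$$|G(A;S)-G(A;T)|\le\rho\,\|\phi(S)-\phi(T)\|,\qquad \|\phi(S)-\phi(T)\|\le|S\triangle T|. \tag{1}$$

The norm is arbitrary and $\phi$ may be nonlinear. The assumptions of Anonymous (2027, Lemma 5.1) give $|G(A;S)-G(A;T)|\le\rho|S\triangle T|$. This is (1) with $d=n$, $\phi(S)=\mathbf 1_S$ and the $\ell_1$ norm.

The same assumptions often give a much smaller $d$ with the same $\rho>0$. If the frozen objectives lie in an affine space of dimension $d$, take $\phi(T)=(G(\cdot;T)-G(\cdot;\emptyset))/\rho$ with the maximum norm over $\mathcal I$. Hence dimension $m-1$ suffices for every model with $m$ states. It also suffices for the $m$-topic weighted coverage model of that paper, under any Lipschitz response of the topic weights.

## 4 EXISTENCE OF STABLE SETS

We first state the threshold and then the selection theorem behind it. Appendix A contains the proofs.

### 4.1 THE THRESHOLD

**Theorem 4.1** (Stable sets exist)**.** *Consider any instance of dimension $d$ and sensitivity $\rho$.*

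*(a) If $\mathcal I=\mathcal I_k$, there is an $\big(\alpha_d,\,4(d+1)^2\rho\big)$-stable set.*

*(b) For every matroid and every $\varepsilon\in(0,1/2]$, there is an $\big(\alpha_d-\varepsilon,\,Cd\rho/\varepsilon^2\big)$-stable set, where $C$ is an absolute constant.*

Neither bound involves $k$, $n$ or the scale of the utilities.

**Theorem 4.2** (Sharpness)**.**

*(a) For all $d,k\ge1$ there is a cardinality-constrained instance of dimension $d$, with utilities in $[0,1]$ and $\rho=(d+1)/k$, in which every $(\alpha,\tau)$-stable set has*
$$\tau\ge\alpha-\alpha_d=\frac{\alpha-\alpha_d}{d+1}\,k\rho .$$

*(b) For every $d\ge2$ there is a cardinality-constrained instance of dimension $d$, with modular utilities and $\rho=1$, in which every $(\alpha,\tau)$-stable set has $\tau\ge\alpha\lfloor d/2\rfloor\rho$.*

A maximizer of $G(\cdot;\emptyset)$ is always $(1,2k\rho)$-stable. So for fixed $d$ and $\alpha\le1$, the worst-case error under a cardinality constraint is $O(\rho)$ when $\alpha\le\alpha_d$ and $\Theta(k\rho)$ when $\alpha>\alpha_d$.

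### 4.2 CONTINUOUS SELECTION OF NEARLY INTEGRAL SOLUTIONS

A best response can change completely under an arbitrarily small change of distribution. Interpolating between best responses restores continuity, but the interpolated points may be far from every set. Rounding them then changes the distribution again. We therefore round over the whole parameter space at once, before looking for a fixed point.

**Theorem 4.3** (Selection)**.** *Let $Z\subset\mathbb R^d$ be a polytope, let $(g_z)_{z\in Z}$ be utilities that depend continuously on $z$, and let $\eta>0$. There is a continuous $x:Z\to P$ such that every $z$ has a set $S\in\mathcal I$ with*
$$\|\mathbf 1_S-x(z)\|_1\le R,\qquad g_z(S)\ge\alpha\operatorname{opt}(g_z)-\eta .$$
*One can take (a) $\alpha=\alpha_d$ and $R=(d+1)^2$ for $\mathcal I_k$, and (b) $\alpha=\alpha_d-\varepsilon$ and $R=O(d/\varepsilon^2)$ for any matroid and $\varepsilon\in(0,1/2]$.*

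On a triangulation of $Z$, at most $d+1$ optimal sets are blended at any point. This produces $\alpha_d$, a constant familiar from welfare maximization with $d+1$ bidders (Mirrokni et al., 2008).

For part (a), we round these sets one at a time against linear lower bounds. For part (b), the matroid couples them. We show that every very fractional point has $d+2$ exchange directions that barely interact. A $d$-parameter family then has enough room to move continuously toward integrality at almost no cost.

## 5 RETRAINING WITH GUARANTEED TERMINATION

In the instance of Theorem 4.2(a) with $d=1$, repeated greedy alternates forever between two sets of deployed value $0$, while every frozen optimum equals $1$. A different method is needed. Appendix B contains the proofs for this section.

**Access.** Let $\mathcal I=\mathcal I_k$. Deploying $T$ reveals $\phi(T)$ and a value oracle for $G(\cdot;T)$. We translate so that $\phi(\emptyset)=0$. We assume the norm is given in coordinates with $\|z\|_\infty\le\|z\|\le\|z\|_1$, which exist by Auerbach's lemma. Then $\phi$ takes values in $Z=[-k,k]^d$.

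**Parameters.** For $\varepsilon\in(0,1/4]$ put
$$b=\lceil d/\varepsilon\rceil,\qquad L=\big\lceil4\varepsilon^{-2}\big(1+d\ln(5b^2)\big)\big\rceil .$$
If $k<L+b$, we return the greedy solution for $G(\cdot;\emptyset)$. Otherwise put
$$h=\lfloor (k-L)/b\rfloor,\qquad \ell=k-bh\in[L,L+b),\qquad \omega=1/(bd).$$
Tile $Z$ by *cells* $\omega(c+[0,1]^d)$, indexed by integer vectors $c$. Let $c(z)$ be a fixed choice of a cell containing $z$. Let $\Gamma=Z\cap\frac{\omega}{2h}\mathbb Z^d$.

The following lemma is a computable counterpart of Theorem 4.3.

**Lemma 5.1** (Staggered greedy)**.** *Given an arbitrary utility $g_c$ for each cell, one can compute, in expected time $k^{O(d)}\operatorname{poly}(n)$, sets $S(z)\in\mathcal I_k$ for $z\in\Gamma$ such that:*

*(i) $|S(z)\triangle S(z')|\le2\ell+2b$ whenever $\|z-z'\|_\infty\le\omega/(2h)$;*

*(ii) $g_{c(z)}(S(z))\ge(1-1/e-\varepsilon)W_{c(z)}$, where $W_c=\max_{A\in\mathcal I_k}\min_{\|c'-c\|_\infty\le b}g_{c'}(A)$.*

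**Algorithm 1** Staggered Greedy Retraining

1. Deploy $\emptyset$ and start an archive $\mathcal A=\{\emptyset\}$. Put $R=2\ell+2b+1$.
2. For each cell $c$, let $g_c=G(\cdot;T)$, where $T\in\mathcal A$ minimizes $\|\phi(T)-\omega c\|$.
3. Compute the sets $S(z)$ of Lemma 5.1.
4. Deploy them until one, $S=S(z)$, satisfies $\|\phi(S)-z\|\le R$.
5. If $\|\phi(S)-\phi(T)\|\le1$ for some $T\in\mathcal A$, return $S$. Otherwise add $S$ to $\mathcal A$ and go to Step 2.

**Theorem 5.1** (Unconditional terminal guarantee)**.** *The procedure stops after at most $k^{O(d)}$ deployments and expected time $k^{O(d)}\operatorname{poly}(n)$. Its output is always*
$$\Big(1-\tfrac1e-\varepsilon,\ O\big(\varepsilon^{-2}d\log(d/\varepsilon)\big)\,\rho\Big)\text{-stable}.$$

Beating the ratio $1-1/e$ by a constant is NP-hard already for $\rho=0$ (Feige, 1998). The exponent in the deployment bound, which is uniform in $n$, also has the right order.

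**Proposition 5.1** (Deployment lower bound)**.** *Fix $d\ge3$ and $\alpha\in(1/2,1]$. There is $c_\alpha>0$ such that every deterministic algorithm that finds an $(\alpha,c_\alpha\sqrt k\,\rho)$-stable set on all instances of dimension $d$ needs $\Omega(k^{(d-2)/2})$ deployments.*

**Remark 5.1** (Finite samples)**.** Suppose that $0\le f\le M$. Each archived objective can be replaced by its average over
$$O\big(M^2\tau^{-2}(k\log (n+1)+d\log(2kd)+\log(1/\delta))\big)$$
fresh samples. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all these averages are $\tau$-accurate on $\mathcal I_k$. The proof of Theorem 5.1 then applies with an extra error of $2\tau$.

## 6 FROM STABILITY TO OPTIMALITY

Anonymous (2027) converts stability into a guarantee on $F$ at a cost of order $k\rho$. In general this cost is necessary, even in the dimension where stability is easiest. Appendix C contains the proofs.

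**Proposition 6.1** (Optimality retains the budget penalty)**.** *There is a distribution over instances with $d=1$, $\rho=1$, $n=16k$ and $\mathrm{OPT}=k/2$ on which any algorithm making $q$ deployments outputs a set with $F>0$ with probability at most $(q+1)2^{-k}$.*

The penalty disappears if the optimum does not depend on its own deployment for its value.

**Proposition 6.2** (Depleting feedback)**.** *Suppose a maximizer $S^*$ of $F$ satisfies $G(S^*;T)\ge\beta F(S^*)$ for all $T\in\mathcal I$. Then every $(\alpha,\tau)$-stable set $S$ has $F(S)\ge\alpha\beta\,\mathrm{OPT}-\tau$.*

If every set is worth least under its own deployment, as in a model of user fatigue, then $\beta=1$. In that case Algorithm 1 attains $(1-1/e-\varepsilon)\mathrm{OPT}-\widetilde O(d/\varepsilon^2)\rho$.

## 7 CONCLUSION

Below the ratio $\alpha_d$, the error needed for stability is governed by the dimension of the feedback. Above it, the error grows linearly with the budget. For fixed dimension and a cardinality constraint, stability at nearly the greedy ratio can be reached efficiently.

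The results have limits. They improve on $k\rho$ only when $k$ is large compared with $d$. At the exact ratio $\alpha_d$, we leave a gap between $d$ and $d^2$ for cardinality constraints and do not settle general matroids. The algorithm needs a cardinality constraint and an observable statistic $\phi$, and its intermediate deployments carry no safety guarantee.

# APPENDIX

## A PROOFS FOR SECTION 4

We use two standard facts. Continuous maps on a polytope can be approximated uniformly by Lipschitz maps. A Lipschitz image of a subset of $\mathbb R^m$ has measure zero in $\mathbb R^{m+1}$.

### A.1 Proof of Theorem 4.1 from Theorem 4.3

Let $Z=\operatorname{conv}\phi(\mathcal I)$ and fix $\eta>0$. For $z\in Z$, let $\pi_T(z)$, $T\in\mathcal I$, be probabilities proportional to
$$\Big(\eta+\min_{T'\in\mathcal I}\|\phi(T')-z\|-\|\phi(T)-z\|\Big)_+ .$$
Then $g_z=\sum_T\pi_T(z)G(\cdot;T)$ is a continuous family of utilities. Let $x:Z\to P$ be given by Theorem 4.3.

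Triangulate $P$ without new vertices. Extend $\mathbf 1_T\mapsto\phi(T)$ affinely on each simplex to a continuous map $\tilde\phi:P\to Z$. By Brouwer's theorem, $\tilde\phi\circ x$ has a fixed point $z$. Thus there is a random $T\in\mathcal I$ with $\mathbb E\mathbf 1_T=x(z)$ and $\mathbb E\phi(T)=z$. The set $S$ that Theorem 4.3 supplies at $z$ satisfies
$$\|\phi(S)-z\|\le\mathbb E|S\triangle T|=\|\mathbf 1_S-x(z)\|_1\le R .$$

Consequently, every $T'$ with $\pi_{T'}(z)>0$ has $\|\phi(T')-z\|\le R+\eta$. By (1), $g_z$ and $G(\cdot;S)$ differ by at most $\rho(2R+\eta)$ on $\mathcal I$. Therefore
$$F(S)\ge\alpha\max_{A\in\mathcal I}G(A;S)-2\rho(2R+\eta)-\eta .$$
Since $\mathcal I$ is finite, one set $S$ works along a sequence $\eta\to0$. This set is $(\alpha,4R\rho)$-stable. □

### A.2 Blending optimal bases

We now prove Theorem 4.3. Since $\eta$ is arbitrary, an error equal to a fixed multiple of $\eta$ suffices. Write $(x\oplus y)_i=x_i+y_i-x_iy_i$. The union of independent samples from $x$ and $y$ is a sample from $x\oplus y$.

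The next lemma is a linear form of the sampling lemma of Feige et al. (2011).

**Lemma A.1.** *Let $g$ be a utility, $A=\{a_1,\dots,a_k\}$ and $X\sim x$. Put $u_j=\mathbb E\,\Delta_{a_j}g(X\cup\{a_1,\dots,a_{j-1}\})\ge0$. Then*
$$g(A)-\bar g(x)\le\sum_ju_j\le g(V),$$
*and every $y\in[0,1]^V$ supported on $A$ satisfies $\bar g(x\oplus y)\ge\bar g(x)+\sum_ju_jy_{a_j}$.*

*Proof.* The sum telescopes to $\mathbb E\,g(X\cup A)-\bar g(x)$, which gives the first claim. For the second, add the elements of an independent $Y\sim y$ to $X$ in order. By submodularity, each $a_j\in Y$ gains at least $\Delta_{a_j}g(X\cup\{a_1,\dots,a_{j-1}\})$. Take expectations. □

Take the barycentric subdivision of a fine triangulation of $Z$. Its vertices can be colored $0,\dots,d$ so that no simplex repeats a color. Let $p_v(z)$ be the barycentric coordinate of vertex $v$, and let $A_v$ be an ordered base maximizing $g_v$. By uniform continuity, if the triangulation is fine enough,
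$$p_v(z)>0\quad\Longrightarrow\quad g_z(A_v)\ge W(z):=(\operatorname{opt}(g_z)-\eta)_+ .$$
Let $p^s(z)$ be the sum of $p_v(z)$ over the vertices of color $s$. At most one term of this sum is positive, and we call its vertex *active*. Note that $\sum_sp^s=1$.

Fix $z$. Consider a sequence $x^{-1}=0$, $x^s=x^{s-1}\oplus y^s$ for $s=0,\dots,d$, with the following properties. If $p^s=0$, then $y^s=0$. Otherwise $y^s$ is supported on the base $A_v$ of the active vertex of color $s$, and
$$\sum_ju_jy^s_{a_j}\ge p^s\sum_ju_j-\eta, \tag{2}$$
where $u$ comes from Lemma A.1 for $(g_z,A_v,x^{s-1})$. That lemma gives
$$W-\bar g_z(x^s)\le(1-p^s)\big(W-\bar g_z(x^{s-1})\big)+\eta .$$
The AM–GM inequality gives $\prod_s(1-p^s)\le(d/(d+1))^{d+1}$. Hence
$$\bar g_z(x^d)\ge\alpha_d\operatorname{opt}(g_z)-(d+2)\eta . \tag{3}$$

### A.3 Cardinality constraints

**Lemma A.2** (Linear selection)**.** *Let $w:Z\to\mathbb R^k$ and $p:Z\to[0,1]$ be continuous, and let $\sigma>0$. There is a continuous $y:Z\to[0,1]^k$ such that, at every $z$, at most $d+1$ coordinates of $y$ are fractional and*
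$$\sum_jy_j=kp,\qquad\langle w,y\rangle\ge p\sum_jw_j-\sigma .$$

*Proof.* If $k\le d+1$, take $y_j=p$. Otherwise approximate $w$ by a Lipschitz map. For each $I\subseteq[k]$ of size $d+2$, the image of this map in the $(d+1)$-dimensional space $\mathbb R^I/\mathbb R\mathbf 1$ has measure zero. A generic small translation therefore gives a continuous $\tilde w$ with $\|\tilde w-w\|_\infty\le\sigma/k$ in which no $d+2$ coordinates ever coincide. By compactness, there is $\gamma>0$ such that any $d+2$ coordinates of $\tilde w(z)$ have range at least $\gamma$, for all $z$.

Put
$$y_j(z)=\min\{1,\ (\tilde w_j(z)-\theta)_+/\gamma\},$$
with $\theta$ chosen so that $\sum_jy_j=kp(z)$. Every coordinate is monotone in $\theta$, so this determines $y(z)$ uniquely. Since $\theta$ can be taken in a fixed compact interval, $y$ has a closed graph and is continuous.

A fractional coordinate has $\tilde w_j\in(\theta,\theta+\gamma)$, so there are at most $d+1$ of them. Finally, $y$ and $\tilde w$ are similarly ordered. Chebyshev's sum inequality gives $\langle\tilde w,y-p\mathbf 1\rangle\ge0$, and replacing $\tilde w$ by $w$ costs at most $\sigma$. □

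*Proof of Theorem 4.3(a).* We construct continuous maps $x^s$ by induction on $s$. Let $M=1+\max_zg_z(V)$. For each vertex $v$ of color $s$, let $u^v(z)$ be the vector of Lemma A.1 for $(g_z,A_v,x^{s-1}(z))$. It is continuous on $Z$. Apply Lemma A.2 with
$$w=\sum_{v\text{ of color }s}p_vu^v,\qquad p=p^s,\qquad\sigma=\eta^2/M .$$

Define $y^s(z)$ by placing the coordinates of $y(z)$ on the ordered base of the active vertex, and put $y^s(z)=0$ if there is none. The active vertex is locally constant where $p^s>0$, and $\|y^s\|_1=kp^s$ everywhere. Hence $y^s$ is continuous, and so is $x^s=x^{s-1}\oplus y^s$.

If $v$ is active, the deficit $\delta=p^s\sum_ju^v_j-\langle u^v,y\rangle$ satisfies $p^s\delta\le\eta^2/M$ and $\delta\le p^sM$. So either $\delta\le0$ or $\delta^2\le\eta^2$. This proves (2), and hence (3).

Take $x=x^d$. Its coordinates sum to at most $\sum_skp^s=k$, so $x(z)\in P$. A fractional coordinate of $x$ is fractional in some $y^s$, so there are at most $(d+1)^2$ of them. Fact 3.1 gives a feasible $S$ that agrees with $x(z)$ on its integral coordinates and has $g_z(S)\ge\bar g_z(x(z))$. □

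### A.4 Matroid constraints

Let $B\subseteq P$ be the base polytope. Put $D=d+2$ and
$$N(x)=\sum_ix_i(1-x_i).$$
As in discrepancy walks (Lovett & Meka, 2015), we move inside faces and measure progress by a quadratic. Here the walk must be continuous in $z$.

**Lemma A.3** (Simultaneous rounding)**.** *Let $J>0$. Let $\Phi(z,x)$ and its first two derivatives in $x$ be continuous on $Z\times B$. Suppose that whenever $N(x)\ge J$, the Hessian $\nabla^2_x\Phi(z,x)$ is positive definite on some $D$-dimensional subspace parallel to the smallest face of $B$ containing $x$. Then for every continuous $x_0:Z\to B$ and $\eta\in(0,1/2]$, there is a continuous $x_1:Z\to B$ such that, for all $z$,*
$$N(x_1(z))\le J+\eta,\qquad\Phi(z,x_1(z))\ge\Phi(z,x_0(z))-\eta .$$

*Proof.* **A finite cover.** The set $\mathcal K=\{(z,x):N(x)\ge J\}$ is compact, and we may assume it is nonempty. Consider a point of $\mathcal K$ and its subspace $E$. Directions in $E$ preserve every constraint that is tight at this point. So there are a neighborhood $U$ of the point in $Z\times B$ and a radius $r\in(0,1]$ with the following property. For all $(z',x')\in U$ and all $v\in E$ with $\|v\|_2\le r$, the point $x'+v$ lies in $B$, and $\nabla_x^2\Phi(z',x'+v)$ is positive definite on $E$.

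Choose a continuous $\chi:Z\times B\to[0,1]$ that vanishes outside $U$ and equals $1$ near the point. By compactness, finitely many such triples $(E_t,r_t,\chi_t)$, $t=1,\dots,m$, satisfy $\max_t\chi_t=1$ on $\mathcal K$.

**One move.** Fix $t$, a tolerance $\sigma>0$ and a continuous $x:Z\to B$. Let $a(z)$ and $b(z)$ be the orthogonal projections onto $E_t$ of $\nabla_x\Phi(z,x(z))$ and $-\nabla N(x(z))$.

Approximate $a$ and $b$ by Lipschitz maps. The union over $z$ of the segments joining the two approximations is a Lipschitz image of $Z\times[0,1]$. It has measure zero in $E_t$, because $\dim E_t=d+2$. After a common small translation, we obtain continuous maps $\tilde a,\tilde b$ into $E_t$, within Euclidean distance $\sigma$ of $a,b$, such that no segment $[\tilde a(z),\tilde b(z)]$ contains $0$. The unit vector $u(z)$ bisecting the angle between them is then well defined and continuous. It has nonnegative inner product with both.

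Move $t$ replaces $x(z)$ by $x(z)+s(z)u(z)$, where $s(z)=r_t\chi_t(z,x(z))$. The new map is continuous and takes values in $B$. By convexity along the step, $\Phi$ changes by at least $s\langle a,u\rangle\ge-\sigma$. The change in $N$ is exactly $-s\langle b,u\rangle-s^2$, which is at most $\sigma-s^2$.

**Sweeps.** A sweep performs moves $1,\dots,m$ in order. Choose $0<s_0\le\min_tr_t/2$ so small that moving $x$ by at most $ms_0$ changes every $\chi_t$ by at most $1/2$. This choice depends only on the cover.

If $(z,x(z))\in\mathcal K$ at the start of a sweep, some move of that sweep has $s(z)\ge s_0$. Otherwise, a cutoff equal to $1$ at the start would still be at least $1/2$ at its turn, and its step would have length at least $s_0$.

Perform $q=\lceil n/s_0^2\rceil$ sweeps with $\sigma=\eta/(qm)$. At each $z$, $\Phi$ falls by at most $\eta$ in total. If $N\ge J$ held at the start of every sweep, the final value of $N$ would be at most $n/4+\eta-n<0$, which is impossible. So $N<J$ at some time, and afterwards $N$ rises by at most $\eta$. □

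To apply the lemma, we average the multilinear extension along rays, an idea from non-oblivious local search (Filmus & Ward, 2014). For $\varepsilon\le1/2$ define
$$\Psi_z(x)=\frac1\varepsilon\int_{1-\varepsilon}^1\bar g_z(tx)\,dt,\qquad K_z=\frac{2(\operatorname{opt}(g_z)+\eta)}\varepsilon .$$
For $x\in B$, the function $\psi(t)=\bar g_z(tx)$ is concave and nondecreasing, with $\psi(0)=0$. By Fact 3.1, $\psi(1)\le\operatorname{opt}(g_z)$. Therefore
$$(1-\varepsilon/2)\,\bar g_z(x)\le\Psi_z(x)\le\bar g_z(x). \tag{4}$$
The numbers $H_{ij}=-\partial_i\partial_j\Psi_z(x)$ are nonnegative, vanish for $i=j$, and satisfy
$$\sum_{i,j}x_ix_jH_{ij}=-\frac1\varepsilon\int_{1-\varepsilon}^1t^2\psi''(t)\,dt\le\frac{\psi'(1-\varepsilon)}\varepsilon\le\frac{\psi(1)}{\varepsilon(1-\varepsilon)}\le K_z . \tag{5}$$

**Lemma A.4** (Weakly interacting exchanges)**.** *Let $x\in B$ and $N=N(x)\ge16D$. There is a $D$-dimensional subspace $E$, parallel to the smallest face containing $x$, such that*
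$$v^\top\nabla^2\Psi_z(x)\,v\ge-\frac{16DK_z}{N^2}\|v\|_2^2\qquad\text{for all }v\in E .$$

*Proof.* The sets whose rank constraints are tight at $x$ are closed under union and intersection. Take a maximal chain of them from $\emptyset$ to $V$. By maximality, no tight set splits the difference of two consecutive members. Call the fractional coordinates in one such difference a *class*. Each class has an integer $x$-sum. If $i,j$ belong to the same class, then $\mathbf e_i-\mathbf e_j$ preserves all tight constraints.

Let $\nu_i=\min(x_i,1-x_i)$. Because class sums are integers, each $\nu_i$ is at most the sum of the other $\nu_j$ in its class. Represent each class by a circle made of arcs of lengths $\nu_i$. Choose a uniform point on the union of the circles, together with its antipode. Almost surely this gives two distinct elements of one class. Each of the two equals a given $i$ with probability
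$$\frac{\nu_i}{\sum_j\nu_j}\le\frac{\min(x_i,1/2)}N .$$

Draw $2D$ such pairs independently. The *load* of a pair is the sum of $H_{ij}$ over its two elements $i$ and the elements $j$ of all other pairs. By (5), the expected load is at most $8DK_z/N^2$. So the load exceeds $32DK_z/N^2$ with probability at most $1/4$. A pair meets another pair with probability at most $4D/N\le1/4$. The expected number of pairs avoiding both events is at least $D$. Hence some outcome contains $D$ disjoint pairs $(i_s,j_s)$, each of load at most $32DK_z/N^2$.

Let $E$ consist of the vectors $v=\sum_sc_s(\mathbf e_{i_s}-\mathbf e_{j_s})$, for which $\|v\|_2^2=2\sum_sc_s^2$. In the quadratic form, the term within pair $s$ is $2c_s^2H_{i_sj_s}\ge0$. Since $2|c_sc_t|\le c_s^2+c_t^2$, the cross terms have total absolute value at most $\sum_sc_s^2\cdot32DK_z/N^2$. □

*Proof of Theorem 4.3(b).* Let $x_0(z)=\sum_vp_v(z)\mathbf 1_{A_v}\in B$. The choice $y^s=p^s\mathbf 1_{A_v}$ satisfies (2) and gives $x^d\le x_0$. By monotonicity, (3) holds for $x_0$. Put
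$$J=\frac{132D}{\varepsilon^2},\qquad\Phi(z,x)=\Psi_z(x)+\frac{33DK_z}{J+N(x)} .$$
Since $\nabla^2N=-2I$, wherever $N\ge J$ we have
$$\nabla^2\frac1{J+N}\succeq\frac{2I}{(J+N)^2}\succeq\frac I{2N^2}.$$
As $33/2>16$, Lemma A.4 verifies the hypothesis of Lemma A.3. Let $x_1$ be the resulting map. The second term of $\Phi$ lies between $0$ and $\varepsilon(\operatorname{opt}(g_z)+\eta)/2$. Together with (3) and (4), this gives
$$\bar g_z(x_1(z))\ge(\alpha_d-\varepsilon)\operatorname{opt}(g_z)-(d+4)\eta,\qquad N(x_1(z))\le2J .$$

Round $x=x_1(z)$ by Fact 3.1. The resulting $S$ is a base, so
$$\|\mathbf 1_S-x\|_1=2\sum_{i\in S}(1-x_i).$$
This quantity has mean $2N(x)\le4J$ and variance at most $4N(x)\le8J$. By Chebyshev's inequality, it exceeds $8J$ with probability at most $1/(2J)\le\varepsilon$. Since $0\le g_z(S)\le\operatorname{opt}(g_z)$, some outcome has
$$\|\mathbf 1_S-x\|_1\le8J,\qquad g_z(S)\ge\bar g_z(x)-\varepsilon\operatorname{opt}(g_z).$$
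Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

### A.5 Proof of Theorem 4.2

(a) Let $r=d+1$, and let $V$ consist of groups $V_1,\dots,V_r$ of size $k$. Put $a_j(S)=|S\cap V_j|/k$. For $\xi\in[0,1]^r$, define the coverage utility
$$f(S,\xi)=1-\prod_{j=1}^r\big(1-\xi_ja_j(S)\big).$$
A new element of $V_j$ gains $(\xi_j/k)\prod_{l\ne j}(1-\xi_la_l(S))$, which is nonnegative and nonincreasing in $S$. Let $\mathcal D(S)$ be the point mass at the vector
$$\xi_j(S)=\Big(1-r\big(a_j(S)-\min_la_l(S)\big)\Big)_+ .$$
Thus overexposed groups lose their appeal.

Let $\phi(S)=(|S\cap V_j|)_j$, viewed in the $d$-dimensional space $\mathbb R^r/\mathbb R\mathbf 1$ with norm $\max_jz_j-\min_jz_j$. One element changes $\phi$ by a vector of norm $1$, and
$$\|\xi(S)-\xi(T)\|_\infty\le\frac rk\|\phi(S)-\phi(T)\|.$$
For feasible $A$ we have $|f(A,\xi)-f(A,\xi')|\le\sum_ja_j(A)|\xi_j-\xi_j'|\le\|\xi-\xi'\|_\infty$. Hence (1) holds with $\rho=r/k$.

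Fix a feasible $S$ and put $t_j=a_j-\min_la_l$. Since $\min_la_l\le1/r$,
$$\xi_ja_j\le(1-rt_j)_+\,(1/r+t_j)\le1/r .$$
Therefore $F(S)\le1-(1-1/r)^r=\alpha_d$. A least represented group has $\xi_j=1$, so $G(V_j;S)=1$. Stability thus forces $\tau\ge\alpha-\alpha_d$.

(b) Take $n=d$, $k=\lfloor d/2\rfloor$ and $f(S,\xi)=\sum_{i\in S}\xi_i$. Let $\mathcal D(S)$ be the point mass at $\mathbf 1_{V\setminus S}$. Then $G(A;S)=|A\setminus S|$, and (1) holds with $\phi(S)=\mathbf 1_S$, the $\ell_1$ norm and $\rho=1$. Every feasible $S$ has $F(S)=0$ and $\max_AG(A;S)=k$. □

## B ALGORITHM ANALYSIS FOR SECTION 5

### B.1 Proof of Lemma 5.1

We combine shifted grids (Hochbaum & Maass, 1985) with sampling from a max–min linear program after a greedy prefix, as in multiobjective maximization (Spaeh & Miyauchi, 2025).

We also use the following theorem of Moser & Tardos (2010). Suppose that finitely many events are determined by independent variables, that each has probability at most $p$, and that each shares variables with at most $\Delta\ge1$ others. If $ep(\Delta+1)\le1$, then repeatedly resampling the variables of an occurring event finds an assignment that avoids all of them. The expected number of resamplings is at most the number of events.

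**Rooms.** For each *layer* $t=0,\dots,b-1$, delete the cells having some coordinate congruent to $t$ modulo $b$. The remaining cells form boxes, which we call the *rooms* of layer $t$. The following properties are immediate.

- Indices of cells in one room differ by less than $b$ in each coordinate.
- Distinct rooms of one layer, as subsets of $Z$, are at $\ell_\infty$ distance at least $\omega$.
- Every cell belongs to a room in at least $b-d$ layers.

**Construction.** For each cell, let $C_c$ be the result of $\ell$ greedy steps on $g_c$, and initialize $T_c=C_c$. Process the layers in order. For each room $Q$, repeat the following $h$ times.

1. With a fixed tie-breaking rule, compute a probability vector $q$ on $V$ maximizing
$$\min_{c\in Q}\Big[g_c(T_c)+k\sum_iq_i\,\Delta_ig_c(T_c)\Big]. \tag{6}$$
2. Draw $i\sim q$, append it to a list $Y_Q$, and add it to $T_c$ for every $c\in Q$.

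Let $S(z)$ be the union of $C_{c(z)}$ and, for every room $Q$, the first
$$\Big\lfloor h\big(1-2\operatorname{dist}_\infty(z,Q)/\omega\big)_+\Big\rfloor$$
entries of $Y_Q$. At most one room per layer contributes, so $|S(z)|\le\ell+bh=k$. Also, $S(z)$ contains the final set $T_{c(z)}$.

Moving $z$ by at most $\omega/(2h)$ changes each prefix length by at most one and affects at most two rooms per layer. The greedy parts differ in at most $2\ell$ elements. This proves (i).

**Progress in one cell.** Fix $c$ and a draw in a room containing it. Put $\mu=k\sum_iq_i\Delta_ig_c(T_c)$. Let $A$ be a set of size $k$ attaining $W_c$. By submodularity, the uniform distribution on $A$ gives (6) a value of at least $W_c$. Hence
$$\mu\ge W_c-g_c(T_c). \tag{7}$$

For this draw, put $X=\Delta_ig_c(T_c)/\mu$ if $\mu>g_c(C_c)/2$, and $X=1/k$ otherwise. After $\ell$ greedy steps, every marginal gain is at most $g_c(C_c)/\ell$. Thus $0\le X\le2/L$ and $\mathbb E[X\mid\text{past}]=1/k$. For $s\ge0$ it follows that
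$$\mathbb E[e^{-sX}\mid\text{past}]\le\exp\big(-s/k+s^2/(Lk)\big).$$
The number $m_c$ of draws involving $c$ is deterministic and lies in $[(b-d)h,k]$. Let $\mathcal E_c$ be the event that the variables $X$ of these draws sum to less than $m_c/k-\varepsilon$. Taking $s=\varepsilon L/2$ gives
$$\Pr(\mathcal E_c)\le e^{-\varepsilon^2L/4}\le e^{-1}(5b^2)^{-d}.$$

Suppose $\mathcal E_c$ does not occur. If the final value $g_c(T_c)$ is at least $(1-1/e)W_c$, then (ii) holds for this cell. Otherwise (7) gives $\mu>W_c/e>g_c(C_c)/2$ at every draw. Each draw then gains $X\mu$, so by (7) it multiplies the deficit $W_c-g_c(T_c)$ by at most $1-X$. Each initial greedy step multiplies the deficit by at most $1-1/k$. Since $\ell+m_c\ge k-dh\ge(1-\varepsilon)k$, the final deficit is at most
$$e^{-1+2\varepsilon}W_c\le(1/e+\varepsilon)W_c ,$$
where we used $\varepsilon\le1/4$. So (ii) holds in this case too.

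**All cells at once.** Give each room an independent seed that drives its $h$ draws. By induction on $t$, the list of a layer-$t$ room containing $c$ depends only on the seeds of rooms whose cells all lie within index distance $(t+1)b$ of $c$. Hence $\mathcal E_c$ and $\mathcal E_{c'}$ share a seed only if $\|c-c'\|_\infty\le2b^2$. There are at most $(5b^2)^d$ such cells $c'$, including $c$.

Each event can be checked without knowing $W_c$. The Moser–Tardos theorem therefore finds seeds that avoid all of them. Since $d\le b\le k$, there are $k^{O(d)}$ cells and grid points, which gives the running time. □

### B.2 Proof of Theorem 5.1

If $k<L+b$, the greedy solution is $(1-1/e,2k\rho)$-stable by (1), which suffices. Assume $k\ge L+b$.

**Step 4 succeeds.** Triangulate the cubes of the grid $\Gamma$ using their vertices, and interpolate $z\mapsto\phi(S(z))$ affinely. This is a continuous self-map of $Z$, so it has a fixed point $z^*$. Let $z$ be a vertex of a simplex containing $z^*$. Lemma 5.1(i) and (1) give $\|\phi(S(z))-z^*\|\le2\ell+2b$. Also $\|z-z^*\|\le d\omega/(2h)\le1$. Thus $z$ passes the test.

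**The algorithm stops.** Archived statistics are pairwise more than $1$ apart in the norm, and hence more than $1/d$ apart in $\ell_\infty$. So there are at most $(2kd+1)^d$ rounds. Each round makes at most $|\Gamma|\le(4k^2d+1)^d$ deployments.

**The output is stable.** Let $S=S(z)$ be returned, and let $\|c'-c(z)\|_\infty\le b$. Then $\|\omega c'-z\|\le d\omega(b+1)\le2$, so $\|\omega c'-\phi(S)\|\le R+2$. By the stopping rule, the archived statistic nearest to $\omega c'$ is within $R+3$ of it. That statistic is therefore within $2R+5$ of $\phi(S)$.

By (1), every such $g_{c'}$ differs from $G(\cdot;S)$ by at most $(2R+5)\rho$ on $\mathcal I_k$. Lemma 5.1(ii) now gives
$$F(S)\ge(1-1/e-\varepsilon)\max_{A\in\mathcal I_k}G(A;S)-2(2R+5)\rho .$$
Finally, $R=O(\varepsilon^{-2}d\log(d/\varepsilon))$. □

### B.3 Proof of Proposition 5.1

We use the lower bound of Hirsch et al. (1989) in the following form. For fixed $d\ge3$, a deterministic algorithm needs $\Omega(\delta^{-(d-2)})$ evaluations in the worst case to find $y$ with $\|\psi(y)-y\|_\infty\le\delta$, where $\psi$ is a self-map of $[0,1]^d$ that is $2$-Lipschitz in $\ell_\infty$.

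Put $\delta=k^{-1/2}$ and $\gamma=(\alpha-1/2)/4$. Let $V$ contain $k$ copies of each point of a $\gamma\delta$-net of the cube, and let $v_i$ be the location of element $i$. Define
$$f(S,\xi)=\frac1k\sum_{i\in S}\big(1-\|v_i-\xi\|_\infty/\delta\big)_+ .$$
Let $\chi$ equal $0$ up to $1/2-\gamma$, equal $1$ from $1/2+\gamma$ on, and be linear in between. Define a smoothed median by
$$y_j(S)=\int_0^1\chi\big(|\{i\in S:v_{i,j}>t\}|/k\big)\,dt .$$
Let $\mathcal D(S)$ be the point mass at $\psi(y(S))$, and put $\phi(S)=\gamma k\,\psi(y(S))$.

Since $\|y(S)-y(T)\|_\infty\le|S\triangle T|/(2\gamma k)$, condition (1) holds in $\ell_\infty$ with $\rho=1/(\gamma\sqrt k)$. One evaluation of $\psi$ simulates one deployment.

Take $c_\alpha=\gamma^2$, so that the allowed error is $\gamma$. Every frozen optimum is at least $1-\gamma$, so a stable set has $F(S)\ge\alpha-2\gamma>1/2+\gamma$. Then more than $(1/2+\gamma)k$ of its elements lie within $\delta$ of $\xi=\psi(y(S))$. The integrand defining $y_j(S)$ is therefore $1$ for $t<\xi_j-\delta$ and $0$ for $t>\xi_j+\delta$. Thus $\|y(S)-\psi(y(S))\|_\infty\le\delta$, and the cited bound applies. □

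## C PROOFS FOR SECTION 6

*Proof of Proposition 6.1.* Let $\mathcal I=\mathcal I_k$, and let $O$ be a uniformly random $k$-subset of $V$. Put $\phi(S)=(|S\cap O|-k/2)_+$. Let $\mathcal D(S)$ be the point mass at $\phi(S)$, and let $f(S,\xi)=\xi\,\mathbf 1[S\ne\emptyset]$. Then $F=\phi$, $\rho=1$ and $\mathrm{OPT}=k/2$.

A fixed feasible set has $\phi>0$ with probability at most $2^k16^{-k/2}=2^{-k}$. Fix the algorithm's randomness, and consider the $q$ deployments and the output it produces when every answer is zero. Except with probability $(q+1)2^{-k}$, all these sets have $\phi=0$. In that case this is the actual run, and its output has value zero. □

*Proof of Proposition 6.2.* Stability gives $F(S)\ge\alpha G(S^*;S)-\tau\ge\alpha\beta\,\mathrm{OPT}-\tau$. □
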